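\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Global validity of the macroscopic state equations in a
sequential associative memory at finite temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The macroscopic state equations of the sequential associative memory
model were derived for a prescribed initial state and finitely many time
steps. We prove that they hold from every initial state, and at every
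time after a transient whose length does not depend on the system size.
We assume random binary patterns, synchronous updating, a positive
loading rate and a positive temperature. The units may be non-monotonic.
With probability exponentially close to one, only a bounded number of
patterns remain condensed, and on any time window of fixed length the
order parameters follow, to any prescribed accuracy, an orbit on the
global attractor of a finite-dimensional map. This is the map of
Kawamura, Tokunaga and Okada, extended to mixtures of patterns. Hence the
stationary state is described by its invariant measures and has no
spin-glass order, even where the map is chaotic or has coexisting
attractors. For $\tanh$ units above the predicted storage capacity, all
overlaps decay from every initial state.
\end{abstract}

\maketitle

\section{Introduction}

A large network of stochastic units can move deterministically at the
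macroscopic level. The sequential associative memory model is a solvable
example with frustrated interactions. D\"uring, Coolen and Sherrington
\cite{DCS} found its stationary equations and storage capacity by the
path-integral method, and Kawamura and Okada \cite{KO} reduced its
transient to a two-dimensional map. For non-monotonic units, Kawamura,
Tokunaga and Okada \cite{KTO1,KTO2} found chaos in this map and drew its
bifurcation diagrams at finite temperature. The method has recently been
applied to other nonreciprocal memories \cite{MSM,ADM}.

The derivation of the map assumes that one pattern is condensed and that
the initial state is independent of the others. It also lets the number
$N$ of units diverge at a fixed time. It therefore cannot tell whether
the diagrams show everything that the network does. A frustrated system
may hide long-lived traps among its $2^N$ states. Such traps would be
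missed from the prescribed initial states, and yet they could dominate
the stationary state. Asymmetric couplings are believed to remove glassy
states at finite temperature \cite{HGS,CS}, but that belief rests on the
same order of limits.

The rigorous theories that we know for such dynamics also start from a
prescribed initialization. Dynamical mean-field theory and its
universality are established on bounded time intervals
\cite{BG,DLZ,AH,LWF}. For message passing, the number of steps can be
almost logarithmic in $N$ \cite{RV}, and almost linear in some spiked
models \cite{LW}. Here even one round of the stored sequence takes a
number of steps proportional to $N$.

In this paper, we remove the assumptions on the initial state, on the
time and on the condensed patterns, at every positive temperature and
loading rate. Theorem~\ref{th:eq} gives the equations, and
Theorem~\ref{th:map} reduces them to a finite-dimensional map.
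Corollary~\ref{cor:stat} describes the limit in which $t\to\infty$ is
taken first. Theorem~\ref{th:cap} shows that, for monotonic units, no
choice of initial state improves on the capacity of Ref.~\cite{DCS}.

We cannot argue by contraction to one steady state, because the map may
be chaotic or multistable. Instead we show that an early state of a long
thermally averaged orbit can be rebuilt from the average of some of its
later states. A long orbit is thus an approximate fixed point of a closed
loop in which the initial state no longer appears. A first-moment
estimate shows that such loops have no abnormal fixed points. The proof
borrows Gaussian conditioning \cite{Bolt,BM}, the thermal averaging of
M\'ezard and Sakellariou \cite{MS}, the idea of counting fixed points in
expectation \cite{WT}, and Lindeberg's replacement method \cite{Chat}.

\section{Sequential associative memory model}

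The network stores $p=\lfloor\alpha N\rfloor$ patterns, where $\alpha>0$.
Their components $\xi_i^\mu$ are independent uniform signs, and labels
are taken modulo $p$. Given the state at time $t$, the units are updated
independently by
\begin{equation}
 \Prob[\sigma_i(t+1)=\pm1]=\frac{1\pm F(h_i(t))}2,\qquad
 h_i(t)=\frac1N\sum_{j,\mu}\xi_i^{\mu+1}\xi_j^\mu\sigma_j(t).
\end{equation}
Throughout, we assume that
\begin{equation}
 F\text{ is odd and }C^2,\quad |F|<1,\quad F',F''\text{ are bounded},
 \quad \log(1+F)\text{ is Lipschitz}. \label{eq:F}
\end{equation}
At every temperature $T=1/\beta>0$ this covers $F(h)=\tanh\beta h$ and
the non-monotonic function of Ref.~\cite{KTO2},
\[
 F(h)=\tanh\beta h-\tanh\beta(h-\theta)-\tanh\beta(h+\theta),
 \qquad\theta>0 .
\]
Indeed, for the latter,
\[
 1+F(h)=\frac{\sinh\beta\theta}{\cosh\beta h\,\cosh\beta(h-\theta)}
 +\frac{e^{-\beta(h+\theta)}}{\cosh\beta(h+\theta)},
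\]
and both terms are positive with Lipschitz logarithms.

The overlap vector $m(t)\in\R^p$ and the correlation function are
\[
 m^\mu(t)=\frac1N\sum_i\xi^\mu_i\sigma_i(t),\qquad
 C(t,t')=\frac1N\sum_i\sigma_i(t)\sigma_i(t').
\]
Neither is averaged. We write $S$ for the cyclic shift,
$(Sm)^{\mu+1}=m^\mu$.

We say that a property of the path at time $t$ holds \emph{eventually} if
there are $K$ and $c>0$, independent of $N$, for which the following is
true. For large $N$ and all patterns outside a set of probability
$e^{-cN}$, for \emph{every} $\sigma(0)\in\{\pm1\}^N$ and \emph{every}
$t\ge K$, the property has probability at least $1-e^{-cN}$ over the
thermal noise. In particular, $\sigma(0)$ may be chosen with knowledge of
all the patterns, and $t$ has no upper bound.

\section{Macroscopic state equations}

Let $\chi=(\chi_\mu)$ be independent uniform signs, and put
$\Lambda(m)^\mu=\E\,\chi_\mu F(\chi\cdot m)$. A path is
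\emph{$\epsilon$-regular} on an interval $I$ if, for all $t,t'\in I$,
\begin{gather}
 \|m(t+1)-S\Lambda(m(t))\|_\infty\le\epsilon, \label{eq:R1}\\
 \bigl|m(t+1)\cdot m(t'+1)-\Lambda(m(t))\cdot\Lambda(m(t'))
 -\alpha C(t+1,t'+1)\bigr|\le\epsilon, \label{eq:R2}\\
 \bigl|C(t+1,t'+1)-\E F(\chi\cdot m(t))F(\chi\cdot m(t'))\bigr|
 \le\epsilon\qquad(t\ne t'). \label{eq:R3}
\end{gather}
These are the path-integral equations, written without deciding which
patterns are condensed.

\begin{theorem}\label{th:eq}
Assume $\alpha>0$ and (\ref{eq:F}). For every $\epsilon>0$ and $\ell$,
the path is eventually $\epsilon$-regular on $[t,t+\ell]$.
\end{theorem}

For $j\ge0$ condensed patterns with overlaps $a\in\R^j$ and crosstalk
variance $r$, define $\Phi_j(a,r)=(a^+,r^+)$ by
\begin{equation}
 a_k^+=\E\,\chi_kF(\chi\cdot a+\sqrt r\,\zeta),\qquad
 r^+=\alpha+G^2r,\qquad G=\E F'(\chi\cdot a+\sqrt r\,\zeta),
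 \label{eq:map}
\end{equation}
where $\zeta$ is an independent standard Gaussian variable. With
$r=\alpha R(t,t)$, $\Phi_1$ is the map of Ref.~\cite{KTO2}, and $\Phi_0$
is its restriction to the line $m=0$. By Bessel's inequality, the image
of $\Phi_j$ lies in the compact set $\sum a_k^2\le1$,
$\alpha\le r\le1+\alpha$. The orbits defined for all $s\in\mathbb Z$ make
up the global attractor. We call such an orbit \emph{full} if no $a_k$
vanishes identically on it.

\begin{theorem}\label{th:map}
Assume $\alpha>0$ and (\ref{eq:F}). There is $M=M(\alpha,F)$ such that
$\Phi_j$ has no full orbit for $j>M$. For every $\epsilon>0$ and $\ell$,
the following holds eventually. There are $j\le M$, distinct labels
$\mu_1,\dots,\mu_j$ and a full orbit $(a(s),r(s))$ of $\Phi_j$ such that,
for $0\le s\le\ell$ and $k\le j$,
\begin{equation}
 |m^{\mu_k+s}(t+s)-a_k(s)|\le\epsilon,\quad
 {\max_\mu}'\,|m^\mu(t+s)|\le\epsilon,\quad
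 \Bigl|{\sum_\mu}'m^\mu(t+s)^2-r(s)\Bigr|\le\epsilon . \label{eq:follow}
\end{equation}
The primes exclude the labels $\mu_k+s$. Moreover,
$|C(t,t+s)|\le\epsilon$ for every lag $1\le s\le\ell$ that is not of the
form $\mu_k-\mu_l$ modulo $p$.
\end{theorem}

The orbit is chosen anew for each window, since a chaotic map amplifies
small errors. At most $M^2$ lags are exceptional, so the time average of
$|C(t,t+s)|$ vanishes when $N\to\infty$, $t\to\infty$ (in either order)
and then $\ell\to\infty$. In this sense there is no spin-glass order.

Let $\mathsf X(\sigma)$ list the $M$ largest values of $|m^\mu|$ in
decreasing order, followed by the sum of the remaining squares. Since
$\Phi_M$ commutes with permutations and sign changes of $a$, it acts
continuously on such lists.

\begin{corollary}\label{cor:stat}
Let $\pi_N$ be the stationary law of the network. For almost all
patterns, every weak limit as $N\to\infty$ of the law of $\mathsf X$
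under $\pi_N$ is an invariant measure of $\Phi_M$.
\end{corollary}

\begin{proof}
All transition probabilities are positive, so $\pi_N$ is unique. Draw
$\sigma(0)$ from $\pi_N$. By Theorem~\ref{th:map}, stationarity and the
Borel--Cantelli lemma, the laws of $\mathsf X$ are tight and
$\mathsf X(\sigma(1))-\Phi_M(\mathsf X(\sigma(0)))\to0$ in probability.
The states $\sigma(0)$ and $\sigma(1)$ have the same law.
\end{proof}

Conversely, every orbit allowed by Theorem~\ref{th:map} occurs.

\begin{proposition}\label{pr:conv}
Fix a full orbit, $\epsilon$ and $\ell$. There is $c>0$ such that, for
large $N$ and patterns outside a set of probability $e^{-cN}$, some
initial state satisfies (\ref{eq:follow}) at $t=0$ with probability at
least $1-e^{-cN}$.
\end{proposition}

For $F(h)=\tanh\beta h$, the fixed-point equations of $\Phi_1$ are the
stationary equations of Ref.~\cite{DCS}. Let $m_*\ge0$ be the largest
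overlap of a solution. The storage capacity is the boundary of the region
$m_*>0$.

\begin{theorem}\label{th:cap}
Let $F(h)=\tanh\beta h$ with $0<\beta<\infty$, and let $\alpha>0$. For
every $\epsilon>0$, eventually $\max_\mu|m^\mu(t)|\le m_*+\epsilon$. If
$m_*=0$, then for every fixed $s\ge1$, eventually
$|C(t,t+s)|\le\epsilon$.
\end{theorem}

By Proposition~\ref{pr:conv}, $m_*$ cannot be replaced by a smaller
number.

\section{Gaussian network in an external field}

We first let the patterns be Gaussian and add an arbitrary external
field. In Sec.~\ref{sec:bin} this field will carry the condensed
patterns.

\subsection{Thermal and averaged orbits}

Let $B$ be an $N\times p$ matrix with independent $N(0,1/N)$ entries,
where $p/N\to\alpha$. On both $\R^N$ and $\R^p$ we use
$\ip{x}{x'}=N^{-1}\sum x_ix_i'$ and $|x|^2=\ip xx$. We write
$\langle f\rangle$ for a site average. Fix $C_0$ with
$\Prob[\|B\|>C_0]\le e^{-4N}$. We always work on the event
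$\|B\|\le C_0$. All vectors below have norm at most a fixed large constant
$C_1$, and $C$ without arguments denotes a constant.

Put $F_v(h)=\E F(h+\sqrt v\zeta)$. A \emph{state} is a pair
$(w,v)\in\R^p\times[0,\infty)$. One step in the field $b\in\R^N$ is
\begin{equation}
 h=b+BSw,\quad \gamma=\langle F_v'(h)\rangle,\quad
 w^+=B^\top y,\quad v^+=\gamma^2v+\alpha(1-|y|^2). \label{eq:step}
\end{equation}
In a \emph{thermal} step, $v=0$ and $y_i=\sgn(F(h_i)-U_i)$, where the
$U_i$ are independent and uniform on $[-1,1]$. Then $v^+=0$, and this is
the spin dynamics. In an \emph{averaged} step, $y=F_v(h)$. An orbit
``from $\sigma(0)$'' starts at $(B^\top\sigma(0),0)$.

We have $|w^+|\le C_0$, and $v^+\le1+\alpha$ because $v|F_v'|^2\le1$. At
least half of the $h_i$ are bounded by $2|h|$, and $|F|<1$. Hence there
is a constant $0<v_0\le\min(1,\alpha)$ such that
\begin{equation}
 \alpha\bigl(1-\langle(F^2)_v(h)\rangle\bigr)\ge v_0 \label{eq:v0}
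\end{equation}
for all $v\le1+\alpha+4C_0^2$, the only values that will occur. In
particular, $v^+\ge v_0$ after an averaged step.

Fix an interval $I$ of length $\ell$, fields $b(t)$ and a test vector
$\psi\in\R^N$. The \emph{effective unit} of an orbit is the random vector
$(\psi,b(t),z(t),y(t))_{t\in I}$ defined as follows. The values of $\psi$
and $b(t)$ are read at a uniformly chosen site. The process $z(t)$ is
independent, centered and Gaussian, with covariance $\ip{w(t)}{w(t')}$.
Finally, $y(t)$ is computed from $b(t)+z(t)$ by the rule of the orbit,
with fresh noise. The orbit is \emph{$\epsilon$-typical} on $I$ if
\begin{enumerate}
\item[(i)] the empirical law of $(\psi,b(t),BSw(t),y(t))_{t\in I}$ is
within $\epsilon$ of the law of the effective unit, in the
bounded-Lipschitz distance;
\item[(ii)] the vectors $\phi(t)=w(t+1)-\gamma(t)Sw(t)$ satisfy
$|\ip{\phi(t)}{\phi(t')}-\alpha\ip{y(t)}{y(t')}|\le\epsilon$ for
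$t,t'\in I$.
\end{enumerate}

The aim of this section is the following result.

\begin{proposition}\label{pr:gauss}
For every $\epsilon,\ell$ there are $K$ and $c>0$ such that, for large
$N$ and any deterministic $b(\cdot),\psi$, the following holds for $B$
outside a set of probability $e^{-cN}$. From every $\sigma(0)$, the
thermal orbit is $\epsilon$-typical on $[K,K+\ell]$ with probability at
least $1-e^{-cN}$.
\end{proposition}

For tuples $e$ of vectors in $\R^N$, $x$ of vectors in $\R^p$, and $U$ of
noise vectors, let $\Delta(e;x;U)$ be the bounded-Lipschitz distance
between the empirical law of $(e,Bx,U)$ and
\[
 (\text{empirical law of }e)\otimes N(0,\text{Gram matrix of }x)
 \otimes(\text{uniform law}).
\]
The tuples have length bounded in terms of $\ell$. Since second moments
are bounded, compactness gives two facts. First, $\Delta\le\eta$ can be
checked on a finite list of bounded $1$-Lipschitz functions, which does
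not depend on $N$. Second, if $\Delta$ is small, the site average of a
function of at most linear growth is close to its mean under the product
law. This applies to continuous functions and to those containing the
threshold $\sgn(F(h)-U)$, uniformly in bounded parameters such as $v$.

\subsection{A bound on the path integral}

A \emph{program} of size $n$ consists of a measurable rule $Y=Y(X,BX,U)$
and an equation
\[
 X=X^0+SB^\top Y\Pi+\text{noise}.
\]
Here $X$ is $p\times n$, $Y$ is $N\times n$ with entries in $[-1,1]$, $U$
is a finite collection of thermal noise vectors, and $X^0$ and the
$n\times n$ matrix $\Pi$ are fixed and bounded. The noise has independent
centered Gaussian entries. Their variance lies in $[N^{-4},1]$ and depends
only on the column. If $\rho$ is the density of the noise, the
\emph{weight} of $X$ is
\[
 W(X)=\rho(X-X^0-SB^\top Y\Pi).
\]
The program is \emph{causal} if $\Pi$ is strictly upper triangular and
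column $j$ of $Y$ uses only the first $j$ columns of $X$ and $BX$. In that
case $W$ is the probability density of a run, given $B$ and $U$.

Finitely many orbits form a causal program if each starts from a
deterministic vector or from a linear combination of earlier vectors
$B^\top y$, possibly with a Gaussian perturbation. The columns of $X$ are
the vectors $Sw$, and those of $Y$ are the vectors $y$. A spin state
$\sigma(0)$ enters as a constant column of $Y$, with a dummy column of
$X$. Where no perturbation is wanted we use the variance $N^{-4}$.

We include in $W$ the indicator that $\|B\|\le C_0$, that the columns of
$X$ have norm at most $C_1$, that these small noises have norm at most
$1/N$, and that $Q=X^\top X/N\ge N^{-7n}$. For causal orbits this fails
with probability $O(e^{-4N})$, since a column lies within $N^{-3}$ of the
span of the earlier ones with probability at most $(C/N)^{p-n}$. The small
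noises change an averaged orbit by $o(1)$. By (\ref{eq:F}), they change
the probability of each spin path by a bounded factor. We do not mention
them again.

Let $\cX$ be the column span of $X$, let $P$ be the orthogonal projection
onto it, and put $Z=BXQ^{-1/2}$. Write $Y=\hat YR$, where $\hat Y$ is a
function of $Y$ with $n$ orthonormal columns, and let $\cY$ be their span.
Let $\Theta$ be the Gram matrix of $P^\perp B^\top\hat Y$.

\begin{lemma}\label{le:path}
For every program, causal or not, every measurable set $\mathcal E$, and
large $N$,
\begin{gather*}
 \E\int W\,1\{(Z,U)\in\mathcal E\}\,dX
 \le N^{C_n}\Prob[(Z_0,U)\in\mathcal E],\\
 \E\int W\,1\{\Theta\text{ has at least $k$ eigenvalues outside }
 [\alpha-\eta,\alpha+\eta]\}\,dX\le N^{C_n}e^{-c_\eta kN}.
\end{gather*}
Here $Z_0$ is a standard Gaussian $N\times n$ matrix independent of $U$,
and $c_\eta>0$ does not depend on $n$ or $k$.
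\end{lemma}

\begin{proof}
Fix $X$. Let $V'$ be an independent standard Gaussian $p\times n$ matrix,
and put $V=P^\perp B^\top\hat Y+PV'$. Since $BP^\perp$ is independent of
$BX$, the matrices $Z$ and $V$ are standard Gaussian, and $Z,V,U$ are
independent. Their joint law does not depend on $X$. At the cost of a
factor $2$ we may require that the squared entries of $PV'$ sum to at most
$4n^2$. Then $\Theta=V^\top V/N+o(1)$ and
\[
 B^\top Y=X\Gamma+VR,\qquad \Gamma=Q^{-1}X^\top(B^\top Y-VR)/N .
\]
Where $W>0$, all these matrices are polynomially bounded in $N$. Round the
$n\times n$ matrices $\Gamma,R$ to a grid of polynomial size, so fine that
$\rho$ changes by at most a factor $2$. This gives
\[
 W(X)\le2\sum_{(\Gamma,R)\in\text{grid}}
 \rho\bigl(X-X^0-SX\Gamma\Pi-SVR\Pi\bigr).
\]
Now integrate each term over $X$ at fixed $(Z,V,U)$. The density $\rho$ is
a product over rows, and the argument in row $\mu$ is
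$X_\mu-X_{\mu-1}\Gamma\Pi$ plus a constant. Bound the factor of the first
row by its maximum. Integrate the other rows from the last one backwards;
each gives at most $1$. The first row ranges over a box of polynomial
volume. The integral is therefore polynomially bounded, which proves the
first estimate.

For the second, on the stated event there are $k'=\lceil k/2\rceil$
orthonormal vectors in $\R^n$ on which the trace of $V^\top V/N$ differs
from $\alpha k'$ by at least $\eta k'/2$. Since $V^\top V/N$ is bounded,
they can be taken from a finite net independent of $N$. The $\chi^2$ tail
bound completes the proof.
\end{proof}

The row-by-row integration is the counterpart of the vanishing of the
retarded self-interaction in Ref.~\cite{DCS}. It uses the order of the
patterns and not the order of time, and so it allows closed loops.

\begin{lemma}\label{le:typ}
For every $\epsilon,\ell$ there is $\kappa>0$ with the following property.
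If a program of any fixed size contains an orbit on $I$, with
deterministic $b(\cdot),\psi$, then for large $N$
\[
 \E\int W\,1\{\text{the orbit is not $\epsilon$-typical on }I\}\,dX
 \le e^{-\kappa N}.
\]
\end{lemma}

\begin{proof}
If $x\in\cX$ has coordinates $q\in\R^n$ in the basis $XQ^{-1/2}$, then
$Bx=Zq$. Apply Lemma~\ref{le:path}, Hoeffding's inequality and a net in
$q$. The size of the net does not depend on $N$. Outside a set of expected
weight $e^{-\kappa(\eta)N}$, we get $\|\Theta-\alpha\|\le\eta$ and
\[
 \Delta\bigl(\psi,(b(t))_{t\in I};\,(Sw(t))_{t\in I},x';\,
 (U(t))_{t\in I}\bigr)\le\eta
\]
for all bounded $x'\in\cX$. For small $\eta$ this gives (i). Take
$x'=P\phi(t)$. Then
\[
 |x'|^2=\ip{y(t)}{Bx'}-\gamma(t)\ip{Sw(t)}{x'},
\]
which is small by Gaussian integration by parts. Thus $\phi(t)$ is close
to $P^\perp B^\top y(t)$, and the bound on $\Theta$ gives (ii).
\end{proof}

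The rate $\kappa$ is too small for a union bound over the $2^N$ initial
states. We next obtain estimates with a large rate.

\subsection{Diffuse perturbations}

A bounded family $x_1,\dots,x_L$ is \emph{$\delta$-diffuse} if
$L^{-1}\sum_\nu\ip{x_\nu}{e}^2\le\delta^2|e|^2$ for all $e$.

\begin{lemma}\label{le:diff}
For every $\eta>0$ there is $\delta>0$ with the following property. Take
any causal program of orbits, $L\ge\delta^{-2}$, deterministic tuples
$e_1,\dots,e_L$, and disjoint (possibly empty) tuples $U_1,\dots,U_L$ of
its noise vectors. For large $N$, with probability at least $1-e^{-3N}$,
\begin{gather}
 \frac1L\sum_\nu\Delta(e_\nu,e';x_\nu;U_\nu)\le\eta, \label{eq:D1}\\
 \frac1L\sum_\nu\ \sup_{y\in\cY,\,|y|\le1}
 \bigl|\ip{P^\perp B^\top y_\nu}{B^\top y}-\alpha\ip{y_\nu}{y}\bigr|
 \le\eta. \label{eq:D2}
\end{gather}
These hold simultaneously for all bounded tuples $e'$ in $\R^N$, all
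tuples $(x_\nu)$ of $\delta$-diffuse families in $\cX$, and all
$\delta$-diffuse families $(y_\nu)$ in $\cY$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:path}, we may treat $Z$ as standard Gaussian. Write each
uniform variable as a Lipschitz function of a Gaussian one. Fix $e'$, the
coordinates $q_\nu$ of $x_\nu$, and one test function $f_\nu$ from the
finite list, with a sign, for each $\nu$. Diffuseness and the
Cauchy--Schwarz inequality show that
\[
 \frac1L\sum_\nu\langle f_\nu(e_\nu,e',Zq_\nu,U_\nu)\rangle
\]
is $C\delta/\sqrt N$-Lipschitz in the Gaussian variables, for the ordinary
Euclidean norm. Its mean is given by the product laws. By Gaussian
concentration, a deviation of order $\eta$ has probability at most
$2\exp(-c\eta^2N/\delta^2)$. A net for $e'$ has $e^{C(\eta)N}$ points,
whatever the program. The choices of $f_\nu$ and a net of diffuse
coordinate families contribute a factor independent of $N$. A small
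$\delta$ therefore gives (\ref{eq:D1}).

By Lemma~\ref{le:path}, there is $k=k(\eta)$ such that, except with
probability $O(e^{-4N})$, fewer than $k$ eigenvalues of $\Theta-\alpha$
exceed $\eta/(2C_1)$ in modulus. All eigenvalues are bounded by $C$. The
left side of (\ref{eq:D2}) is then at most $\eta/2+C\sqrt k\,\delta$.
\end{proof}

Call a run \emph{good} if these conclusions hold for all
$\eta\in\{1,1/2,\dots,1/L\}$ with $\delta(\eta)^{-2}\le L$, and for the
finitely many choices of $(e_\nu,U_\nu)$ used below. A run is good with
probability at least $1-e^{-2N}$.

We now consider any sequence of good runs with $L\to\infty$ and $N$ large
in terms of $L$ and the program. A family is \emph{diffuse} if it is
$\delta$-diffuse with $\delta\to0$. We write $u_\nu\approx u_\nu'$ if
$L^{-1}\sum|u_\nu-u'_\nu|\to0$, and $u_\nu\lesssim u'_\nu$ if
$(u_\nu-u_\nu')_+\approx0$. Since the sequence is arbitrary, the errors
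are small for large $L$ uniformly in the program. Sums of diffuse families
are diffuse. So are their images under a common bounded operator and their
multiples by bounded scalars.

\begin{lemma}\label{le:abs}
Suppose that the program takes an averaged step from
$(\hat w_\nu,\hat v_\nu)$ and an averaged or thermal step from
$(w_\nu,v_\nu)$, both in the deterministic field $b_\nu$. Suppose that
$\hat w_\nu-\bar w$ is diffuse for some $\bar w$ with $S\bar w\in\cX$, and
that $d_\nu=w_\nu-\hat w_\nu$ satisfies
\begin{equation}
 d_\nu\text{ is diffuse},\qquad \ip{d_\nu}{\hat w_\nu}\approx0,\qquad
 \hat v_\nu\approx v_\nu+|d_\nu|^2. \label{eq:star}
\end{equation}
Then (\ref{eq:star}) holds after the step. Also
$\tilde y_\nu=y_\nu-\hat y_\nu$ is diffuse,
$\gamma_\nu\approx\hat\gamma_\nu$, and
\begin{equation}
 d_\nu^+\approx\hat\gamma_\nu Sd_\nu+P^\perp B^\top\tilde y_\nu .
 \label{eq:dplus}
\end{equation}
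If both steps are averaged and $\hat v_\nu\ge v_0$, then
\begin{equation}
 \frac{|d_\nu^+|^2}{\hat v_\nu^+}\lesssim
 \lambda\frac{|d_\nu|^2}{\hat v_\nu},\qquad
 \lambda=1-\frac{v_0}{1+\alpha}. \label{eq:contr}
\end{equation}
\end{lemma}

\begin{proof}
We omit $\nu$. Apply (\ref{eq:D1}) with $e=b$, $e'=(BS\bar w,\psi')$ and
$x=(S(\hat w-\bar w),Sd,x')$. Here $\psi'$ is any unit vector and $x'$ is
any diffuse family in $\cX$. By (\ref{eq:star}),
$\ip{d}{\hat w-\bar w}\approx0$. Site averages can therefore be computed as
if $h=\hat h+|d|\zeta$, with $\zeta$ and $U$ independent of
$(\hat h,\psi')$. In that computation the conditional mean of $y$ is
$F_{v+|d|^2}(\hat h)\approx\hat y$. We obtain $\gamma\approx\hat\gamma$ and
\[
 \ip{\tilde y}{\psi'}\approx0,\quad \ip{\tilde y}{\hat y}\approx0,\quad
 \ip{BSd}{\hat y}\approx0,\quad
 \ip{\tilde y}{Bx'}\approx\hat\gamma\ip{Sd}{x'} .
\]
The last relation is Gaussian integration by parts. The derivative in the
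variable $BS(\hat w-\bar w)$ cancels between $y$ and $\hat y$.

The first relation is uniform in $\psi'$, so $\tilde y$ and
$d^+=B^\top\tilde y$ are diffuse. We may thus take
$x'=Pd^+-\hat\gamma Sd$, for which
\[
 |x'|^2=\ip{\tilde y}{Bx'}-\hat\gamma\ip{Sd}{x'}\approx0 .
\]
This is (\ref{eq:dplus}). With (\ref{eq:D2}) it gives
\begin{gather*}
 \ip{d^+}{\hat w^+}\approx\hat\gamma\ip{BSd}{\hat y}
 +\alpha\ip{\tilde y}{\hat y}\approx0,\\
 |d^+|^2\approx\hat\gamma^2|d|^2+\alpha|\tilde y|^2
 \approx\hat\gamma^2(\hat v-v)+\alpha(|y|^2-|\hat y|^2)
 \approx\hat v^+-v^+ .
\end{gather*}
Hence (\ref{eq:star}) persists. Finally, the Hermite expansion gives
\[
 \operatorname{Var}F_v(h+\sqrt s\,\zeta)\le
 \frac{s}{s+v}\operatorname{Var}F(h+\sqrt{s+v}\,\zeta).
\]
For two averaged steps, this and (\ref{eq:v0}) yield
$\alpha|\tilde y|^2\lesssim(|d|^2/\hat v)\,[\alpha(1-|\hat y|^2)-v_0]$.
Therefore $|d^+|^2\lesssim(|d|^2/\hat v)(\hat v^+-v_0)$, which implies
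(\ref{eq:contr}).
\end{proof}

Define the distance between two states as $|w-\hat w|+|v-\hat v|$. After
$k$ applications of (\ref{eq:contr}), it is $\lesssim C\lambda^{k/2}$.
This does not conflict with chaos, since a perturbation in a fixed
macroscopic direction is not diffuse.

\subsection{Closing an orbit}

\begin{lemma}\label{le:close}
For every $\epsilon,\ell$ there are $K$ and $c>0$ such that, for large $N$
and any deterministic $b(\cdot),\psi$, with probability at least
$1-e^{-cN}$ the averaged orbit from every $\sigma(0)$ is
$\epsilon$-typical on $[K,K+\ell]$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the rate of Lemma~\ref{le:typ} for $\epsilon/2$, and let
$\eta$ be small in terms of $\epsilon$, $\ell$ and $\kappa$. Choose $k$
with $C\lambda^{k/2}<\eta/2$. Choose $\eta'\le\eta$ so that $k$ averaged
steps take states at distance $2\eta'$ to states at distance at most
$\eta$. Choose $k'$ with $C\lambda^{k'/2}<\eta'/2$. Let $(w(t),v(t))$ be
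the averaged orbit from $\sigma(0)$.

\emph{Step 1: an early state is rebuilt from later ones.}
Take $L$ large in terms of $k$ and $\eta$. Color each pair $t<t'$ of
multiples of $k+k'$ in $[1,K-k]$ by the numbers $\ip{w(t+j)}{w(t'+j)}$,
$0\le j\le k$, rounded to precision $1/L$. The number of colors does not
depend on $K$ or $N$. By Ramsey's theorem, for large $K$ there are times
$t_1<\dots<t_{2L}$ all of whose pairs have the same color. Fix such a $K$,
and put
\[
 \bar w_j=\frac1L\sum_{\nu=L+1}^{2L}w(t_\nu+j).
\]
The Gram matrix of the vectors $w(t_\nu+j)-\bar w_j$, $\nu\le L$, has
bounded diagonal entries and off-diagonal entries $O(1/L)$. These families
are therefore $O(L^{-1/2})$-diffuse.

For each $\nu\le L$, run $k$ averaged steps in the fields
$b(t_\nu),\dots,b(t_\nu+k-1)$ from the state
\[
 (\bar w_0,\hat v_\nu),\qquad
 \hat v_\nu=v(t_\nu)+|w(t_\nu)-\bar w_0|^2 .
\]
Together with the original orbit, these form a causal program. Except with
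probability $e^{-N}$, its run is good for every $\sigma(0)$ and every
choice of times.

Compare the new orbits $\hat w_\nu(j)$ with $w(t_\nu+j)$. Condition
(\ref{eq:star}) holds at $j=0$. If it holds at $j$, then
\[
 \hat w_\nu(j)-\bar w_j=[w(t_\nu+j)-\bar w_j]-d_\nu(j)
\]
is diffuse, and Lemma~\ref{le:abs} applies. So for some $\nu\le L$ the new
orbit ends within $\eta$ of $w(t_*)$, where $t_*=t_\nu+k$. Note that
$t_*+k'\le t_{L+1}\le K$.

\emph{Step 2: many nearby states have the same future.}
Let $\rho_0$ be the centered Gaussian density on $\R^p$ with variance
$v_0/(2\alpha)$ in each coordinate. Call $g$ \emph{admissible} if
$|g|\le1$ and the averaged orbit started at time $t_*$ from
\[
 (w(t_*)+g,\ v(t_*)-v_0/2)
\]
stays within $\eta'$ of the original one for $t_*+k'\le t\le K+\ell+1$.

Run $L'$ such orbits, with independent $g_\nu\sim\rho_0$, together with the
original one. With probability tending to one, the Gram matrix of the
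$g_\nu$ is close to $v_0/2$ times the identity, so that (\ref{eq:star})
holds with the original orbit as $\hat w$. If $L'$ is large in terms of $K$
and the run is good, Lemma~\ref{le:abs} then shows that some $g_\nu$ is
admissible.

Suppose that, for a given $B$, the admissible vectors have $\rho_0$-measure
less than $1/2$. The run then fails to be good with conditional probability
at least $2^{-L'-1}$. Hence, for $B$ outside a set of probability
$K2^{L'+1}2^Ne^{-2N}\le e^{-N}$, they have measure at least $1/2$ for every
$\sigma(0)$ and $t_*$.

\emph{Step 3: the loop.}
Define $\Psi:\R^p\to\R^p$ as follows. Run the averaged orbit from
$(u,v(t_*)-v_0/2)$ at time $t_*$ up to time $K+\ell+1$. Average its vectors
$w$ over the times $t_{L+1},\dots,t_{2L}$. From this average and the
variance $\hat v_\nu$, run the $k$ steps of Step 1. The final vector is
$\Psi(u)$. We round the two starting variances to multiples of $1/N$, which
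has an $o(1)$ effect.

This recipe depends on $\sigma(0)$ only through the times, the index $\nu$
and the two rounded variances. There are thus at most $N^3$ recipes. Each
gives a non-causal program, in which the first column $Su$ is fed back from
$S\Psi(u)$ with noise density $\rho_0$.

Suppose that the orbit from some $\sigma(0)$ is not $\epsilon$-typical. Let
$u=w(t_*)+g$ with $g$ admissible. Since $\eta$ is small, the orbit from $u$
is not $\epsilon/2$-typical. By Steps 1 and 2,
$|\Psi(u)-w(t_*)|\le3\eta$, so that
\[
 \rho_0(u-\Psi(u))\ge e^{-C\eta N}\rho_0(g),
\]
where $C$ depends only on $\alpha$ and $v_0$. The other factors of $W$ are
the transition densities of the causal run from $u$. Integrating them, and
then $g$, we find that for this recipe
\[
 \int W\,1\{\text{not $\epsilon/2$-typical}\}\,dX\ge\tfrac14e^{-C\eta N}.
\]
By Lemma~\ref{le:typ} and Markov's inequality, this happens for some recipe
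with probability at most $4N^3e^{(C\eta-\kappa)N}$. Since $\kappa$ does not
depend on the size of the program, we were free to take $C\eta<\kappa/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gauss}]
Take $K$ from Lemma~\ref{le:close} for a small $\epsilon'$. From
$\sigma(0)$, run the averaged orbit $\hat w(t)$ and $L$ thermal orbits
$w_\nu(t)$ with independent noises. At $t=0$, (\ref{eq:star}) holds with
$d_\nu=0$. On a good run, Lemma~\ref{le:abs} therefore applies at every
step.

The inner product of a diffuse family with a fixed vector is $\approx0$. So
the Gram matrix in time of $w_\nu$ is $\approx$ the sum of those of $\hat w$
and $d_\nu$. Use (\ref{eq:D1}) with $e'=(BS\hat w(t))_{t\in I}$. It shows
that, in empirical law, $BSw_\nu(t)$ is $BS\hat w(t)$ plus an independent
Gaussian process with the covariance of $d_\nu$, and that the thermal noises
are independent of both. Similarly, (\ref{eq:dplus}) and (\ref{eq:D2}) give
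\begin{align*}
 \ip{\phi_\nu(t)}{\phi_\nu(t')}&\approx\ip{\hat\phi(t)}{\hat\phi(t')}
 +\alpha\ip{\tilde y_\nu(t)}{\tilde y_\nu(t')},\\
 \ip{y_\nu(t)}{y_\nu(t')}&\approx\ip{\hat y(t)}{\hat y(t')}
 +\ip{\tilde y_\nu(t)}{\tilde y_\nu(t')} .
\end{align*}
Thus, if the averaged orbit is $\epsilon'$-typical, $L$ is large and the run
is good, at least one thermal orbit is $\epsilon$-typical.

Let $q(\sigma(0))$ be the probability, given $B$, that one thermal orbit is
not $\epsilon$-typical. The expectation of $\sum_{\sigma(0)}q(\sigma(0))^L$,
restricted to the event of Lemma~\ref{le:close}, is $O(2^Ne^{-2N})$.
Markov's inequality finishes the proof.
\end{proof}

\section{Binary patterns}\label{sec:bin}

Let $A=(\xi_i^\mu/\sqrt N)$, so that $A^\top\sigma(t)=\sqrt N\,m(t)$. For a
set $\cI$ of labels, let $A_\cI$ be obtained by replacing the entries in the
columns outside $\cI$ with independent $N(0,1/N)$ variables. We take $C_0$
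large enough to serve for these matrices too.

\subsection{Comparison with Gaussian patterns}

Put $D=N^{1/10}$. Let $\cS$ be a deterministic set of tuples
$(x_l,z_l,y_l,w_l)_{l\le n}$ of bounded vectors, where $y_l\in[-1,1]^N$ and
the entries of $x_l,w_l$ outside $\cI$ are at most $D$ in modulus. A tuple
is a \emph{$\delta$-solution} for a matrix $A'$ if, for all $l$,
\[
 N^{-1}\sum_i|(A'x_l-z_l)_i|\le\delta,\qquad
 |A'^\top y_l-w_l|\le\delta .
\]

\begin{lemma}\label{le:lind}
For every $n$ and $\delta>0$ there is $c>0$ such that, for every $c'>0$ and
large $N$, uniformly in $\cI$ and $\cS$,
\[
 \Prob[\cS\text{ has a $0$-solution for }A]\le
 e^{c'N}\Prob[\cS\text{ has a $\delta$-solution for }A_\cI]+e^{-cN}.
\]
\end{lemma}

\begin{proof}
Let $\omega_D(s)=D^2(\sqrt{1+s^2/D^2}-1)$, which is comparable to
$\min(s^2,D|s|)$. Give each tuple the energy
\[
 H=\sum_l\Bigl[\sum_i\omega_1\bigl((A'x_l-z_l)_i\bigr)
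 +\sum_{\mu\notin\cI}\omega_D\bigl((A'^\top y_l-w_l)_\mu\bigr)
 +\sum_{\mu\in\cI}(A'^\top y_l-w_l)_\mu^2\Bigr].
\]
Take an $\eta$-net of $\cS$ with at most $e^{C(\eta)N}$ points. Let $H_*$ be
the minimum of $H$ on the net, and put $\Omega=(\sum e^{-H/\tau})^\tau$,
the sum being over the net. Then
\[
 e^{-H_*}\le\Omega\le e^{\tau C(\eta)N}e^{-H_*}.
\]
For $\mu\notin\cI$ and $j\le3$, the $j$th derivative of $\log\Omega$ in
$\sqrt NA'_{i\mu}$ is $O((D/\sqrt N)^j)$, with a constant depending on
$\tau$. By Taylor's formula, replacing one such sign by a Gaussian variable
multiplies $\E\Omega$ by $1+O(D^3N^{-3/2})$. All the replacements together
multiply it by $e^{o(N)}$.

A $0$-solution gives $H_*\le C\eta^2N$ when $\|A\|\le C_0$. Fix a small
$\delta'>0$, and take $\eta$ and then $\tau$ small. Up to $e^{-4N}$, the
probability on the left of the lemma is at most
\[
 e^{c''N}\bigl(\Prob[H_*(A_\cI)\le\delta'N,\ \|A_\cI\|\le C_0]
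 +2e^{-\delta'N}\bigr),
\]
where $c''>0$ is as small as we like.

Suppose that a tuple has $H\le\delta'N$. Let $\mathcal J$ be the set of
labels outside $\cI$ at which some residual $(A_\cI^\top y_l-w_l)_\mu$
exceeds $D$ in modulus. It has at most $C\delta'N/D^2$ elements, so the
restrictions of $x_l$ and $w_l$ to it have norm at most $C\sqrt{\delta'}$.
Resample the columns in $\mathcal J$. With conditional probability at least
$1/2$, the new block has norm at most $C_0$ and its transpose takes each
$y_l$ to a vector of norm $o(1)$. The tuple is then a
$C\sqrt{\delta'}$-solution. For fixed $\mathcal J$ the resampled matrix has
the law of $A_\cI$, and there are $e^{o(N)}$ possible sets $\mathcal J$.
Taking $C\sqrt{\delta'}\le\delta$ proves the lemma.
\end{proof}

\subsection{Derivation of the state equations}

Averaging over $\chi_\mu$ and using Taylor's formula gives
\begin{equation}
 |\Lambda(m)^\mu-m^\mu\,\E F'(\chi\cdot m)|\le C(m^\mu)^2 .
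 \label{eq:taylor}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:eq}]
By the Markov property it is enough to treat $t=K$. Run $n$ paths up to time
$K+\ell+1$ from a common initial state, with independent uniform noises $U$.
Let $\mathcal E$ be the event that, for some initial state, none of them is
$\epsilon$-regular on $[K,K+\ell]$. We show that
$\Prob[\mathcal E]\le e^{-cN}$ for suitable $K,n,c$. The theorem follows,
because the expected $n$th power of the largest failure probability over
initial states is at most $\Prob[\mathcal E]$.

\emph{Choice of $\cI$.}
Let $w(t)=A^\top\sigma(t)$. There are $O(N/D^2)$ labels at which one of
these vectors exceeds $D$ in modulus. The boundary of a set of labels
consists of the pairs $\{\mu,\mu+1\}$ with exactly one element in the set.
The $j$-neighborhoods of the large labels, $1\le j\le\log N$, have no
boundary pair in common. For one of them, $\cI$, every $w(t)$ therefore has
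squared norm $O(1/\log N)$ on the boundary. It has at most $N^{0.9}$
elements, so there are $e^{o(N)}$ possibilities.

For fixed $\cI$ and $U$, let $\cS$ consist of the tuples
$(Sw(t),z(t),\sigma(t),w(t))$, indexed by the path and the time, such that
the vectors obey the above bounds, the paths share $\sigma(0)$,
\[
 \sigma_i(t+1)=\sgn\bigl(F(z_i(t))-U_i(t)\bigr),
\]
and no path is $\epsilon$-regular with $m=w/\sqrt N$. On $\mathcal E$ some
such $\cS$ has a $0$-solution. By Lemma~\ref{le:lind}, averaged over $U$, it
suffices to show that a $\delta$-solution for $A_\cI$ is exponentially
unlikely for some $\delta>0$.

\emph{Reduction to the Gaussian network.}
Write $A_\cI=(A_0,B)$, where $A_0$ is the binary block. Let $S'$ be the
cyclic shift on the labels outside $\cI$. Let $\mathcal N$ be a $\delta$-net
of the ball of radius $C_1$ in the range of $A_0$. It has $e^{o(N)}$ points
and is independent of $B$. Since the boundary is negligible, a
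$\delta$-solution has $z(t)$ within $C\delta$, in mean absolute value, of
\begin{equation}
 h(t)=b(t)+BS'B^\top\sigma(t). \label{eq:hyb}
\end{equation}
Here $b(t)\in\mathcal N$ approximates the image under $A_0$ of the part of
$Sw(t)$ on $\cI$.

We claim that there is $\eta=\eta(\epsilon,\ell)$ such that, for small
$\delta$, a path is $\epsilon$-regular if its spins form an $\eta$-typical
orbit of (\ref{eq:hyb}) for all $\psi\in\mathcal N$.

By Hoeffding's inequality and a net, the empirical law of $A_0x$ is close to
the law of $\chi\cdot x/\sqrt N$, jointly for all triples of bounded vectors
$x$ on $\cI$. The exceptional probability is exponentially small. Outside
$\cI$, the entries of $m(t)$ and $Sm(t)$ are at most $D/\sqrt N$, so the
central limit theorem applies there. Take $\psi$ close to $A_0x$. Condition
(i) now says that $(\psi,h(t),h(t'))$ is empirically close to
\[
 \bigl(\chi\cdot x/\sqrt N,\ \chi\cdot Sm(t),\ \chi\cdot Sm(t')\bigr),
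\]
with spins at different times drawn independently from their fields.

This gives (\ref{eq:R3}). It also shows that $\gamma(t)$ is close to
$\E F'(\chi\cdot m(t))$, and, since $x$ is arbitrary, that $m(t+1)$ is close
to $S\Lambda(m(t))$ in Euclidean norm on $\cI$. Outside $\cI$,
(\ref{eq:taylor}) shows that $S\Lambda(m(t))$ is close to $\gamma(t)Sm(t)$
in Euclidean norm. There it and $m(t+1)$ both have small entries, so
(\ref{eq:R1}) holds. Gaussian integration by parts shows that
\[
 \ip{\phi(t)}{S'B^\top\sigma(t')}
 =\ip{\sigma(t+1)}{BS'B^\top\sigma(t')}
 -\gamma(t)\ip{B^\top\sigma(t)}{B^\top\sigma(t')}
\]
is small. Condition (ii) then gives (\ref{eq:R2}), and the claim is proved.

Take $K$ and $c$ from Proposition~\ref{pr:gauss} for this $\eta$, and put
$n=\lceil2/c\rceil$. Except with exponentially small probability, its
conclusion holds for all $b(\cdot)$ and $\psi$ in $\mathcal N$ at once.

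\emph{Summation over paths.}
Fix $A_\cI$, the fields $b(\cdot)$ and a spin path, and let $h(t)$ be given
by (\ref{eq:hyb}). If the path belongs to a $\delta$-solution, then at each
time all but $C\sqrt\delta N$ spins are produced by $U$ from a field within
$\sqrt\delta$ of $h_i(t)$. By (\ref{eq:F}), this tolerance multiplies the
probability of a spin by at most $e^{C\sqrt\delta}$. Omitting the
exceptional spins multiplies the probability by at most
\[
 \exp\Bigl(C\sum_{i\text{ exceptional}}(1+|h_i(t)|)\Bigr)
 \le e^{C\delta^{1/4}N}.
\]
The number of exceptional sets obeys the same bound. Sum over $\sigma(0)$,
over the $e^{o(N)}$ choices of $b(\cdot)$ and $\psi$ for each path, and over
the spin paths that are not $\eta$-typical. The probability of a
$\delta$-solution is at most
\[
 2^N\exp\bigl(Cn(K+\ell+1)\delta^{1/4}N+o(N)\bigr)e^{-cnN},
\]
which is less than $e^{-N}$ for small $\delta$.
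\end{proof}

\section{Macroscopic dynamics}

\subsection{Condensed patterns and correlations}

\begin{proof}[Proof of Theorem~\ref{th:map}]
By Theorem~\ref{th:eq}, it suffices to consider a sequence of paths that are
$o(1)$-regular on intervals growing to $\mathbb Z$, and to find a
subsequence along which the conclusion holds at $t=0$.

Order the labels $\mu_1,\mu_2,\dots$ by decreasing
$\sum_t2^{-|t|}m^{\mu+t}(t)^2$. Then $m^{\mu_k+t}(t)^2\le C2^{|t|}/k$. Along
a subsequence,
\[
 m^{\mu_k+t}(t)\to a_k(t),\qquad
 m(t)\cdot m(t)\to\sum_ka_k(t)^2+r(t)
\]
for all $k,t$, with $r(t)\ge0$. By the central limit theorem,
$\chi\cdot m(t)$ tends in law to $\chi\cdot a(t)+\sqrt{r(t)}\,\zeta$. By
(\ref{eq:taylor}), the squared Euclidean norm of $\Lambda(m(t))$ tends to
$\sum(a_k^+)^2+G^2r$. Equations (\ref{eq:R1}) and (\ref{eq:R2}) thus show
that $(a(t),r(t))$ is a two-sided orbit of (\ref{eq:map}), possibly with
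infinitely many components.

On any two-sided orbit, put $q_k=|a_k|/\sqrt r$. We have
$G^2r/r^+=1-\alpha/r^+\le1/(1+\alpha)$. The estimate (\ref{eq:taylor}) holds
equally for (\ref{eq:map}), and it gives
\begin{equation}
 q_k^+\le\bigl[(1+\alpha)^{-1/2}+Cq_k\bigr]q_k . \label{eq:small}
\end{equation}
So there is $q_0>0$ below which $q_k$ decays geometrically. If
$q_k(t)\le q_0$ at arbitrarily early times, then $a_k$ vanishes identically.
Every other component exceeds $q_0$ at all sufficiently early times. Since
$\sum q_k^2\le1/\alpha$, there are at most $M=\lceil1/(\alpha q_0^2)\rceil$
of them. Keeping only these gives (\ref{eq:follow}).

Next, let $s\ge1$ be a lag that, along a further subsequence, is not a
difference of two retained labels. The condensed labels at times $t$ and
$t+s$ are then disjoint. We use primes for quantities at time $t+s$, and we
may assume that $m(t)\cdot m(t+s)\to\varrho(t)\sqrt{rr'}$ for every $t$. The
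two crosstalk fields become Gaussian with correlation coefficient
$\varrho(t)$, and the two sets of condensed signs are independent.

After averaging over these signs, each factor in (\ref{eq:R3}) is an odd
function of its Gaussian field. Its mean square is at most
\[
 f=\max\E F(\chi\cdot a+\sqrt r\,\zeta)^2<1,
\]
where the maximum is over $a\in\R^M$ with $\sum a_k^2\le1$ and
$\alpha\le r\le1+\alpha$. The Hermite expansion therefore gives
$\limsup|C(t+1,t+s+1)|\le f|\varrho(t)|$. By (\ref{eq:R2}) and the
Cauchy--Schwarz inequality,
\[
 |\varrho(t+1)|\le
 \frac{|GG'|\sqrt{rr'}+\alpha f}{\sqrt{(G^2r+\alpha)(G'^2r'+\alpha)}}
 \,|\varrho(t)|
 \le\Bigl(1-\frac{\alpha(1-f)}{1+\alpha}\Bigr)|\varrho(t)| .
\]
Since $|\varrho|\le1$ on all of $\mathbb Z$, $\varrho$ vanishes. Hence
$C(0,s)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:conv}]
Let $(a,r)$ be the point of the orbit at time $-1$. Define a deterministic
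vector $m(-1)$ whose first $j$ entries are $a$ and whose other entries are
$\sqrt{r/(p-j)}$. Draw $\sigma(0)$ from the fields
$\sum_\mu\xi_i^{\mu+1}m^\mu(-1)$.

Repeat the proof of Theorem~\ref{th:eq} with $n=1$ and with the first
component of the tuple replaced by $(\sqrt NSm(-1),z(-1),0,0)$. The orbit
now starts from a deterministic vector, so Lemma~\ref{le:typ} replaces
Proposition~\ref{pr:gauss}, and there is no factor $2^N$. Thus, for any
$\eta$, the path is $\eta$-regular on $[-1,\ell]$ except with exponentially
small probability. The limit computed in the preceding proof turns this into
(\ref{eq:follow}). Markov's inequality over the patterns, followed by the
choice of the best $\sigma(0)$, gives the result.
\end{proof}

\subsection{Storage capacity for monotonic units}

We use Schoenberg's theorem \cite{Sch} in the following form. Convolution
with the density of a convergent sum of independent Gaussian and two-sided
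exponential variables does not increase the number of sign changes of a
bounded function.

\begin{proof}[Proof of Theorem~\ref{th:cap}]
By Theorem~\ref{th:map}, it suffices to show that $|a_k|\le m_*$ on every
two-sided orbit. If $m_*=0$, this forces $j=0$, and no lag is exceptional.

Write $\tanh\beta h=\E\sgn(h+\mathsf L)$ with $\mathsf L$ logistic. This
variable is a convergent sum of independent two-sided exponential variables.
Increasing its scale amounts to adding independent symmetric noise, because
\[
 \frac{1+s^2u^2}{1+u^2}=s^2+\frac{1-s^2}{1+u^2}
\]
is a characteristic function in $u$ for $0<s<1$.

Consider one overlap $a>0$, and put $q=a/\sqrt r$. Let $g$ be twice the
density of $\zeta+\mathsf L/\sqrt r$, and set
\[
 f_0(x)=\frac12\int_{x-q}^{x+q}g,\qquad
 f_1(x)=\frac{g(x+q)+g(x-q)}2 .
\]
If the field also contains an independent symmetric noise
$\sqrt r\,\Xi$, then
\[
 a^+=\E f_0(\Xi),\qquad
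 q^+=\frac{\E f_0(\Xi)}{\sqrt{\alpha+(\E f_1(\Xi))^2}} .
\]
We claim that both are largest for $\Xi=0$. For $a^+$ this holds because $g$
is even and unimodal.

For $q^+$, let $c=f_0(0)f_1(0)/(\alpha+f_1(0)^2)$. The function $f_0-cf_1$
is even, is positive at $0$, and vanishes at infinity. If its maximum were
not at $0$, then $f_0-cf_1-l$ would have at least four sign changes for some
$l>0$. But this function is the convolution of $g/2$ with
\[
 1_{[-q,q]}-c(\delta_q+\delta_{-q})-l .
\]
After replacing the point masses by narrow bumps just outside $[-q,q]$, the
latter has at most two sign changes. This contradicts Schoenberg's theorem.
Hence
\[
 \E f_0(\Xi)\le
 f_0(0)\,\frac{\alpha+f_1(0)\,\E f_1(\Xi)}{\alpha+f_1(0)^2},
\]
and the Cauchy--Schwarz inequality proves the claim.

Let $\tilde\Phi$ be $\Phi_1$ in the coordinates $(a,q)$. Decreasing $a$ at
fixed $q$ enlarges $\mathsf L/\sqrt r$, so by the claim it decreases both
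$a^+$ and $q^+$. Decreasing $q$ at fixed $a$ increases $r$. This decreases
$a^+=F_r(a)$ and increases
\[
 \sqrt r\,G=\sqrt{2/\pi}\;\E\,e^{-(a+\mathsf L)^2/2r},
\]
so it decreases $q^+$ as well. Thus $\tilde\Phi$ preserves the
coordinatewise order.

In a mixture, the other condensed patterns act as a symmetric noise. By the
claim, $(|a_k^+|,q_k^+)\le\tilde\Phi(|a_k|,q_k)$. On a two-sided orbit with
$a_k(t)\ne0$ we therefore have
$(|a_k(t)|,q_k(t))\le\tilde\Phi^n(1,\alpha^{-1/2})$ for every $n$. The right
side decreases to a fixed point, whose overlap is at most $m_*$.
\end{proof}

\section{Discussion}

We first relate the results to the bifurcation diagrams of Ref.~\cite{KTO2}.
Those diagrams describe the invariant plane $a_2=\dots=a_M=0$ of $\Phi_M$.
By (\ref{eq:small}), this plane is transversally stable, whether the motion
in it is periodic or chaotic. Theorem~\ref{th:map} says that the only
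behavior of the overlaps that the diagrams can omit is a mixture of at most
$M$ shifted copies of the stored sequence. For non-monotonic units we have
not excluded such mixtures. Their existence is now a question about the
explicit map (\ref{eq:map}).

Next we note what has not been proved. The transient $K$ comes from
compactness and Ramsey's theorem, and we have no useful estimate of it.
Corollary~\ref{cor:stat} does not say which invariant measure is selected
when there are several. Both $\alpha>0$ and $T>0$ are needed in
(\ref{eq:v0}), which expresses that the frustrated couplings turn thermal
noise into a crosstalk variance bounded away from zero. The proof gives no
information at absolute zero.

In summary, we proved that at finite temperature the macroscopic state
equations govern the sequential associative memory from every initial state
and at every time after a bounded transient. They reduce to a map with
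finitely many degrees of freedom. Frustration can make this map chaotic, but
it produces neither spin-glass order nor long-lived states that violate the
equations.

\end{document}
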